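# A 1-a-Strong Representation of the Matrix Product with $2n^2$ Multiplications Modulo Non-Prime-Powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grolmusz proved that, modulo a fixed integer with at least two distinct prime divisors, a 1-a-strong representation of the product of two $n\times n$ matrices can be computed with $n^{2+o(1)}$ multiplications. We derive this from a one-line formula, which uses $2n^2$ multiplications. A separate short argument recovers his bound under the extra requirement that entry $(i,j)$ depend only on row $i$ of the first matrix and column $j$ of the second.

## 1 Introduction

How many multiplications does the product of two $n\times n$ matrices require? Strassen [Str69] lowered the obvious $n^3$ to $O(n^{2.81})$, Coppersmith and Winograd [CW90] reached $O(n^{2.376})$, and a recent preprint [Ope26] reports an exponent of at most $9/4$ over the complex numbers. In the other direction, bilinear algorithms over any field need at least $(5/2-o(1))n^2$ multiplications [Blä99].

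Grolmusz [Gro03a] relaxed the problem for moduli $m$ that are not prime powers. In his *1-a-strong representation*, an entry of the product may contain surplus monomials, provided that each of them vanishes modulo one of the prime-power factors of $m$. His main theorem computes such a representation with $n^{2+o(1)}$ multiplications.

His proof represents each of the $n^2$ dot-products separately. It rests on the rectangle covers of [Gro02], which in turn use the polynomial of Barrington, Beigel and Rudich [BBR94] and, for general $m$, modulus amplification [BT94]. The underlying construction [Gro00] has simpler versions in the literature on set systems and Ramsey graphs [Kut02], [Che04], [Gop14]. A proof based on these still has to construct a matrix of rank $n^{o(1)}$ that separates diagonal from off-diagonal positions modulo $m$. Grolmusz's later improvement to $n^{o(1)}$ multiplications [Gro03b] also builds on his dot-product theorem.

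Our main observation is that the theorem of [Gro03a] needs none of this. If $J$ is the all-ones matrix, then

$$3\,JAB+4\,ABJ$$

is a 1-a-strong representation of $AB$ modulo 6, and it costs two matrix-vector products. Other moduli only change the two constants (Theorem 5).

The products $JAB$ and $ABJ$ are the familiar column and row checksums of $AB$ [HA84], and the idea of mixing rows and columns in a representation occurs in [Gro03b]. What we have not found in the literature is the step of mixing rows modulo one factor of $m$ and columns modulo the other.

The entries built in [Gro03a] have a further property, which the theorem does not assert and our formula lacks: each depends on one row of $A$ and one column of $B$. Section 3 gives a short, self-contained proof of that version too, with the original bound. All our results concern representations, not the exact product.

## 2 Preliminaries

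Throughout, $m=m_1m_2\cdots m_r$, where $r\ge 2$ and the $m_h=p_h^{e_h}>1$ are powers of distinct primes. Constants in $O(\cdot)$ may depend on $m$. Definitions 1 and 3 restate those of [Gro03a].

**Definition 1** *Let $f$ and $g$ be polynomials over $Z_m$. Then $g$ is a 1-a-strong representation of $f$ modulo $m$ if*

- *every monomial with a non-zero coefficient in $f$ has the same coefficient in $g$, and*
- *the coefficient in $g$ of every other monomial is divisible by at least one $m_h$ (which may depend on the monomial).*

**Example 2** *Modulo 6, the polynomial $x_1y_1+3x_2y_1+4x_1y_2$ is a 1-a-strong representation of $x_1y_1$. The polynomial $x_1y_1+3x_2y_1+4x_2y_1$ is not, since its two surplus terms add up to $x_2y_1$.*

**Definition 3** *Let $A=\{a_{ij}\}$ and $B=\{b_{ij}\}$ be $n\times n$ matrices of variables. A matrix $C=\{c_{ij}\}$ of polynomials in these variables is a 1-a-strong representation of $AB$ if each $c_{ij}$ is a 1-a-strong representation of $\sum_k a_{ik}b_{kj}$.*

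The surplus monomials of $c_{ij}$ may involve any entries of $A$ and $B$. Grolmusz uses the definition in the same way: Theorem 13 of [Gro03b], presented there as an improvement of Theorem 4 below, combines different rows of $A$ and different columns of $B$ in one entry.

A *bilinear $\Sigma\Pi\Sigma$ circuit* computes products of a linear form in one set of variables with a linear form in another, and outputs sums of these products. As in [Gro03b], multiplications by constants are not counted. As in [Gro02], the *size* is the number of gates. A circuit with $N$ multiplications and $s$ outputs thus has size at most $3N+s$.

The following statement collects the three parts of Theorem 8 of [Gro03a], whose part (i) is the case $r=2$.

**Theorem 4 ([Gro03a])** *Let $m$ be fixed, with $r\ge2$ distinct prime divisors. Some 1-a-strong representation of $AB$ modulo $m$ is computed by a bilinear $\Sigma\Pi\Sigma$ circuit whose size and number of multiplications are at most*

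$$n^2\,2^{O\left(\sqrt[r]{\log n(\log\log n)^{r-1}}\right)}=n^{2+o(1)}.\tag{1}$$

We prove it in a stronger form, with a bound that does not depend on $m$.

**Theorem 5** *Let $m$ have at least two distinct prime divisors.*

*(i) A 1-a-strong representation of $AB$ modulo $m$ can be computed with $2n^2$ multiplications.*

*(ii) This can be done on a bilinear $\Sigma\Pi\Sigma$ circuit of size at most $7n^2$.*

**Proof:** Since $m_1$ and $m_2$ are coprime, we can write $1=u+v$ with $m_1\mid u$ and $m_2\mid v$. Let $C=u\,JAB+v\,ABJ$, that is,

$$c_{ij}=\sum_{k}\Big(u\sum_{i'}a_{i'k}\Big)\,b_{kj}\;+\;\sum_{k}a_{ik}\,\Big(v\sum_{j'}b_{kj'}\Big).$$

The products in the first sum depend only on $(k,j)$, and those in the second only on $(i,k)$. So $2n^2$ products serve all $n^2$ outputs, and the circuit has size at most $7n^2$.

Separating the terms with $i'=i$ and with $j'=j$, and using $u+v=1$, we get

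$$c_{ij}=\sum_k a_{ik}b_{kj}\;+\;u\sum_{i'\ne i}\sum_k a_{i'k}b_{kj}\;+\;v\sum_{j'\ne j}\sum_k a_{ik}b_{kj'}.$$

No monomial occurs twice here: only those of the second group leave row $i$ of $A$, and only those of the third leave column $j$ of $B$. Hence each required monomial has coefficient 1, and each surplus monomial has coefficient $u$ or $v$, a multiple of $m_1$ or of $m_2$. □

This completes the proof of Theorem 4.

## 3 On local representations

This section is independent of Theorem 5. It treats the further property mentioned in the Introduction.

**Definition 6** *A representation $C$ of $AB$ is* local *if each $c_{ij}$ involves only variables from row $i$ of $A$ and column $j$ of $B$.*

Part (i) below is the dot-product theorem of [Gro03a], and our proof is a streamlining of the known method. The words and products come from [Gro02]. The truncated alternating sums are a form of the polynomial of [BBR94], as in [Gro00], and the use of $\binom{d-1}{q-1}$ goes back to Frankl and Wilson [FW81]. The saving is that a surplus coefficient only has to vanish modulo one $m_h$, while its other residues are irrelevant. The single identity (3) gives this for every $m$, without Lucas' theorem, Fermat's theorem or modulus amplification.

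**Theorem 7** *Let $m$ be fixed, with $r\ge 2$ distinct prime divisors.*

*(i) A 1-a-strong representation of $\sum_{i=1}^n x_iy_i$ modulo $m$ is computed by a bilinear $\Sigma\Pi\Sigma$ circuit of size*

$$2^{O\left(\sqrt[r]{\log n(\log\log n)^{r-1}}\right)}.\tag{2}$$

*(ii) A local 1-a-strong representation of $AB$ modulo $m$ is computed by a bilinear $\Sigma\Pi\Sigma$ circuit of size (1).*

**Proof:** Let $\ell\ge2$ be the least integer with $\ell^\ell\ge n$, and write $[\ell]=\{1,\dots,\ell\}$. Index the variables by $n$ distinct words from $[\ell]^\ell$.

For $S\subseteq[\ell]$, let $F_S$ be the sum of those $x_wy_z$ for which the words $w$ and $z$ differ at every position of $S$. Grouping by the restriction of $w$ to $S$ writes it with $\ell^{|S|}$ products:

$$F_S=\sum_{\sigma\in[\ell]^S}\Big(\sum_{w:\ w_i=\sigma_i\ \forall i\in S}x_w\Big)\Big(\sum_{z:\ z_i\ne\sigma_i\ \forall i\in S}y_z\Big).$$

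For $q\geq 1$, the truncated inclusion-exclusion sum

$$G_q=\sum_{|S|<q}(-1)^{|S|}F_S$$

therefore needs at most $\sum_{s<q}\binom{\ell}{s}\ell^s\le\ell^{2q}$ products. The coefficient of $x_wy_w$ in $G_q$ is 1, as only $S=\emptyset$ contributes. If $w$ and $z$ differ in exactly $d\ge1$ positions, then the coefficient of $x_wy_z$ is

$$\sum_{s<q}(-1)^s\binom ds=(-1)^{q-1}\binom{d-1}{q-1}=(-1)^{q-1}\,\frac qd\binom dq,\tag{3}$$

where the sum telescopes by Pascal's rule.

Let $t_h$ be the largest power of $p_h$ (possibly 1) not exceeding $\ell^{1/r}$, and put $q_h=m_ht_h$. By the Chinese remainder theorem, choose $u_h\equiv1\pmod{m_h}$ with $u_h\equiv0\pmod{m/m_h}$. Set

$$g=\sum_{h=1}^r u_hG_{q_h},$$

so that $g\equiv G_{q_h}\pmod{m_h}$ for each $h$. Every $x_wy_w$ then has coefficient 1 in $g$ modulo $m$.

Now let $w$ and $z$ differ in $d$ positions, $1\le d\le\ell$, and let $d_h$ be the largest power of $p_h$ dividing $d$. Since $d_1\cdots d_r\le\ell$, some $d_h$ is at most $\ell^{1/r}$, and so divides $t_h$. For this $h$, the exponent of $p_h$ in $q_h/d$ is at least $e_h$. By (3), $m_h$ divides the coefficient of $x_wy_z$ in $G_{q_h}$, and hence in $g$. Thus $g$ is a 1-a-strong representation of the dot-product.

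As $q_h\le m\ell^{1/r}$, the polynomial $g$ needs at most $r\,\ell^{2m\ell^{1/r}}$ products. The minimality of $\ell$ gives $\ell\log\ell=O(\log n)$, so

$$\ell^{1/r}\log\ell=\sqrt[r]{(\ell\log\ell)(\log\ell)^{r-1}}=O\left(\sqrt[r]{\log n(\log\log n)^{r-1}}\right).$$

This proves (i). For (ii), let $c_{ij}$ be $g$ applied to row $i$ of $A$ and column $j$ of $B$. □

## 4 Open problems

We do not know whether a local 1-a-strong representation of $AB$ modulo 6 can be computed with $O(n^2)$ multiplications. Grolmusz [Gro03a] also asks for fast computation of 0-a-strong representations, which allow no surplus monomials. The arguments above do not address that question.
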